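# The Price of Narrow Heads: Tight Limits on Convex Duality for Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Sahiner et al. (2022) showed that training multi-head linear self-attention with weight decay is a convex problem with a nuclear-norm penalty. Their equivalence lets every head use the full embedding dimension $d$, whereas transformers use heads of dimension $h=d/H$. We determine how much of the equivalence survives for such heads. When the number of heads is unrestricted, the convex program can be rounded to within a factor $H$ of the optimal objective, and its worst-case gap is exactly $H$. Our main result is that no efficient method does better. For every fixed $H>1$ and $\epsilon>0$, approximation within $H-\epsilon$ is impossible in polynomial time under the Exponential Time Hypothesis, and is NP-hard under the Small-Set Expansion Hypothesis. With a fixed number of output channels, the threshold is exactly $\sqrt H$. The lower bounds also hold for ReLU attention.

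## 1 Introduction

Convex duality provides one of the few guarantees of global optimality for attention that hold on arbitrary data. Sahiner et al. (2022) proved that a linear self-attention layer with enough heads, trained with weight decay, is equivalent to a nuclear-norm program of polynomial size. They used this program to interpret the inductive bias of attention.

Their analysis merges the query and key matrices into one unconstrained matrix, and does the same with the value and output matrices. This loses nothing when the head dimension $h$ equals the embedding dimension $d$. Standard architectures have narrower heads: ViT-Base has $d=768$ and $h=64$ (Dosovitskiy et al., 2021). The merged matrices then have rank at most $h$.

The restriction may look harmless. A wide linear head is a sum of narrow ones, so with enough heads the two models express the same functions. One might therefore expect a modified regularizer to give an exact and tractable convex program for narrow heads.

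We show that, under standard complexity assumptions, no such program exists. In the worst case, no polynomial-time algorithm even improves on ignoring the rank constraints, solving the original program, and splitting the resulting heads. Our contributions are the following:

- We show that the worst-case gap between the convex program and the narrow-head optimum is exactly $d/h$, for all $h\le d$, when the layer has $d$ output channels (Theorems 3.1 and 3.2).
- We prove that, for every fixed ratio $d/h$, this factor is the optimal polynomial-time approximation ratio. We obtain the matching threshold for every smaller output dimension as well (Theorem 4.1 and Corollary 4.2).
- We transfer the lower bound to ReLU self-attention (Corollary 4.3).

### 1.1 Related Work

**Convex formulations and head dimension.** Following Pilanci & Ergen (2020), convex programs for attention were derived by Sahiner et al. (2022) and Ergen et al. (2022). Yau et al. (2025) learn unregularized linear attention in polynomial time, also with merged $d\times d$ matrices. Bhojanapalli et al. (2020) and Amsel et al. (2024) show that narrow heads limit the expressivity of nonlinear attention. Computational lower bounds are known for learning softmax attention (Chen & Li, 2024), and for approximating regularized ReLU networks within a factor slightly above one (Wang & Pilanci, 2023). We know of no earlier hardness result for linear attention with an unrestricted number of heads.

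**Hardness of rank-constrained norms.** The regularizer induced by narrow heads is dual to the Schmidt-rank-$h$ operator norm of Johnston & Kribs (2010). Our rounding bound is the dual form of their comparison between that norm and the operator norm. At rank one, these norms are NP-hard to compute (Gurvits, 2003; Friedland & Lim, 2018), and Harrow & Montanaro (2013) proved constant-factor hardness of the operator version under the Exponential Time Hypothesis. Small-set expansion gives constant-factor hardness for the $2\to4$ norm (Barak et al., 2012) and for sparse PCA (Chan et al., 2016). These results do not identify the optimal ratio at a fixed rank fraction $h/d$. They also take the hard matrix or tensor as input, while we must encode it in token sequences and labels.

Our reduction uses several known tools. These are the links between separability, expansion and moments in Barak et al. (2012), direct-product amplification of statistical distance (Sahai & Vadhan, 2003), the sketch of Alon et al. (1999), and Clifford matrices, which Briët et al. (2017) used for a different tight hardness result.

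## 2 Preliminaries

The data are sequences $X_i\in\mathbb R^{s\times d}$ with labels $Y_i\in\mathbb R^{s\times c}$, where $i\in[n]$ and $c\le d$. A head of dimension $h$ has matrices $Q_j,K_j,V_j\in\mathbb R^{d\times h}$ and $O_j\in\mathbb R^{h\times c}$. The products $W_{1j}=Q_jK_j^\top$ and $W_{2j}=V_jO_j$ range over all matrices of rank at most $h$. The network is

$$f(X)=\sum_{j=1}^m\sigma(XW_{1j}X^\top)\,XW_{2j},$$

where $\sigma$ is the identity unless stated otherwise. We omit the usual scaling of the scores, which amounts to rescaling $\beta$ below.

We study the objective of Sahiner et al. with the rank constraints retained:

$$p_h^*:=\inf_{m\ge1}\ \inf_{\operatorname{rank}W_{1j},\,\operatorname{rank}W_{2j}\le h}\ \sum_{i=1}^n\mathcal L(f(X_i),Y_i)+\frac\beta2\sum_{j=1}^m\left(\|W_{1j}\|_F^2+\|W_{2j}\|_F^2\right).\tag{1}$$

The loss is convex and nonnegative. All our lower bounds use $\mathcal L(\hat Y,Y)=\frac12\|\hat Y-Y\|_F^2$.

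An algorithm *approximates within $\rho$* if it returns a number in $[p_h^*,\rho p_h^*]$. This includes any algorithm that returns feasible weights with objective at most $\rho p_h^*$.

### 2.1 Implicit Convexity of Full-Rank Heads

Let $G_i=X_i^\top X_i$. Theorem 3.1 of Sahiner et al. (2022) gives

$$p_d^*=\min_{Z\in\mathbb R^{d^2\times dc}}\ \sum_{i=1}^n\mathcal L\Big(\sum_{k,l=1}^dG_i[k,l]\,X_iZ^{(k,l)},\,Y_i\Big)+\beta\|Z\|_*,\tag{2}$$

where the $Z^{(k,l)}$ are the $d\times c$ blocks of $Z$. A network corresponds to $Z=\sum_j\operatorname{vec}(W_{1j})\operatorname{vec}(W_{2j}^\top)^\top$. For squared loss, (2) is a semidefinite program of polynomial size.

### 2.2 Complexity Assumptions

We start from two promise problems of the same form. Each specifies a matrix $M$ and a set $\mathcal X$ of unit vectors. An instance is YES if $\max_{x\in\mathcal X}\langle x,Mx\rangle\ge1-\zeta$, and NO if this maximum is at most $\zeta$.

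**Best separable state, $\mathrm{BSS}(\zeta)$.** Here $0\preceq M\preceq I$ acts on $\mathbb C^v\otimes\mathbb C^v$ and has rational real and imaginary parts. The set $\mathcal X$ consists of the unit product vectors. We use the following published result.

**Theorem 2.1** (Harrow & Montanaro, 2013, Sections 3–4, building on Aaronson et al., 2009). *For every fixed $\zeta>0$, 3-SAT with $\ell$ clauses reduces to $\mathrm{BSS}(\zeta)$ in time $\exp(\sqrt\ell\operatorname{polylog}\ell)$.*

The Exponential Time Hypothesis (ETH) implies that such formulas cannot be decided in time $2^{o(\ell)}$ (Impagliazzo et al., 2001).

**Small-set expansion, $\mathrm{SSE}(\zeta,\delta)$.** Here $M$ is the normalized adjacency matrix of a regular graph on $v$ vertices, and

$$\mathcal X=\{\mathbf 1_S/\sqrt{|S|}:0<|S|\le\delta v\}.$$

The Small-Set Expansion Hypothesis (SSEH) says that for every $\zeta>0$ this problem is NP-hard for some $\delta\in(0,1/2]$. It is due to Raghavendra & Steurer (2010). We use the form with all sets of size at most $\delta v$, as in Barak et al. (2012).

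## 3 Approximate Convexity of Narrow Heads

The factor that governs all our results is

$$\kappa:=\sqrt{\frac dh\cdot\frac c{\min\{c,h\}}}.$$

It equals $d/h$ for an internal layer, where $c=d$. It equals $\sqrt{d/h}$ for an output layer with $c\le h$.

**Theorem 3.1.** *For all data and all $1\le h\le d$,*

$$p_d^*\le p_h^*\le\kappa\,p_d^*.$$

*Using singular value decompositions, any $Z$ in (2) can be converted into at most $d^2c^2$ heads of dimension $h$ with the same predictions and with penalty at most $\kappa\beta\|Z\|_*$.*

For squared loss, the convex program thus gives a polynomial-time $\kappa$-approximation, up to arbitrarily small numerical error. A single teacher head with identity weights shows that this analysis is exact.

**Theorem 3.2.** *Let $c=d$ and $1\le h\le d$. There is a dataset of two-token sequences, labelled by $Y=XX^\top X$, for which $p_h^*/p_d^*\to d/h$ as $\beta\to0$.*

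This example limits only the program (2). The next section treats all efficient algorithms.

## 4 Optimality of the Convex Program

Our main theorem says that it is hard to tell whether the convex program is nearly exact or nearly as loose as Theorem 3.1 permits.

**Theorem 4.1.** *Fix a rational $\epsilon\in(0,1)$ and a polynomial-time computable output dimension $c=c(d)\in[d]$. There is $\zeta>0$ with the following property. An instance of $\mathrm{BSS}(\zeta)$, or of $\mathrm{SSE}(\zeta,\delta)$ for any fixed $\delta\in(0,1/2]$, can be mapped in deterministic polynomial time to rational data and a rational $\beta>0$ such that, with $\tau:=\beta\sqrt{dc}$ and for all integers $h\in[\epsilon d,d]$:*

1. *In both cases, $(1-\epsilon)\tau\le p_d^*\le(1+\epsilon)\tau$.*
2. *In the YES case, $p_h^*\le(1+\epsilon)\tau$, and at most $d$ heads suffice for this bound.*
3. *In the NO case, $p_h^*\ge(1-\epsilon)\kappa\tau$.*

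*The dimension $d$ can be made a multiple of any fixed integer.*

**Corollary 4.2.** *Fix a rational $H>1$ and $\epsilon\in(0,1)$, and let $h=d/H$. Consider approximating $p_h^*$ within $H-\epsilon$ when $c=d$, or within $\sqrt H-\epsilon$ when $c$ is a fixed constant.*

- *Under ETH, neither task can be solved in time $\exp((\log\lambda)^{2-\epsilon})$ on inputs of length $\lambda$. In particular, neither can be solved in polynomial time.*
- *Under SSEH, both tasks are NP-hard.*

Both thresholds match Theorem 3.1. At the proportions of ViT-Base, for example, the best polynomial-time ratio for (1) is $12$. The lower bound also applies when the number of heads is prescribed to be any $m\ge d$.

The proof constructs a linear space of square matrices $F(x)$. In the YES case, some of its members are close to matrices of very small relative rank. In the NO case, every member is close to a multiple of an orthogonal matrix, which is the most expensive kind of matrix to split into narrow heads.

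This space must then be encoded in training data without knowing which $x$ to use. We arrange that each row of $F(x)$ is an isometric copy of $x$. The Gram matrix of a sequence can then carry one row to another, for all $x$ at once. The resulting attention outputs depend only on $F(x)F(x)^\top$, whose average over suitable heads is close to the identity. The labels can therefore be written down in advance.

On sequences that contain the negative of each token, ReLU attention reduces to linear attention. This gives the following extension.

**Corollary 4.3.** *Theorem 4.1 and Corollary 4.2 also hold when $\sigma$ is the ReLU.*

We do not claim a matching algorithm for ReLU attention.

## 5 Conclusion

For linear attention with a fixed ratio $d/h$, the nuclear-norm program of Sahiner et al. is an optimal polynomial-time approximation algorithm under either ETH or SSEH with $\mathrm P\ne\mathrm{NP}$. The result concerns worst-case data and their form of weight decay, which acts on the merged matrices. It remains open whether $\mathrm P\ne\mathrm{NP}$ alone gives the same threshold, and what the threshold is when $d/h$ grows with $d$.

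## Appendix A: Proofs

### A.1 Preliminaries

Define the *cost* of a network as $\sum_j\|W_{1j}\|_F\|W_{2j}\|_F$. Multiplying $W_{1j}$ by a positive number and dividing $W_{2j}$ by it preserves the ranks and the output. By the AM–GM inequality, the penalty in (1) can therefore be replaced by $\beta$ times the cost.

**Lemma A.1.** *Let $W$ have rank $q>h$. Then $W$ is a sum of $q$ matrices of rank at most $h$ whose Frobenius norms total at most $\sqrt{q/h}\,\|W\|_F$. It is also a sum of $\lceil q/h\rceil$ such matrices with total norm at most $\sqrt{\lceil q/h\rceil}\,\|W\|_F$.*

*Proof.* Arrange the $q$ terms of the SVD in a cycle. Let $W^{(a)}$ be the sum of the $h$ consecutive terms starting at $a$. Then $W=\sum_aW^{(a)}/h$ and $\sum_a\|W^{(a)}\|_F^2=h\|W\|_F^2$. Cauchy–Schwarz gives the first claim. For the second, use disjoint groups of at most $h$ terms. ∎

A linear head is bilinear in $(W_1,W_2)$. Splitting both matrices therefore gives a network with the same output and one head for each pair of pieces. Its cost is the product of the two total norms.

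We also use the standard 4-wise and 8-wise independent sample spaces, obtained by evaluating polynomials over a field of characteristic two. Their sizes are powers of two and are polynomial in the number of variables.

### A.2 Proof of Theorem 3.1

The first inequality is immediate. The SVD of $Z$ has at most $dc$ terms. Reshaping them gives a network with the same predictions and cost $\|Z\|_*$.

By Lemma A.1, each $W_1$ splits into at most $d$ pieces of rank at most $h$, increasing the total norm by a factor of at most $\sqrt{d/h}$. Each $W_2$ splits into at most $c$ such pieces, with factor at most $\sqrt{c/\min\{c,h\}}$. The resulting cost is at most $\kappa\|Z\|_*$. The loss is unchanged and nonnegative, so $p_h^*\le\kappa p_d^*$. ∎

### A.3 Proof of Theorem 3.2

Write $f(X)=X\Phi(X^\top X)$, where $\Phi(G)=\sum_jW_{1j}GW_{2j}$. Use the sequences $[e_a,\ e_k\pm e_l]^\top$ for all $a,k,l\in[d]$. The first output rows for the two signs differ by $2e_a^\top\Phi(e_ke_l^\top+e_le_k^\top)$. Hence

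$$\Lambda:=\sum_{a,b}e_a^\top\Phi(e_ae_b^\top+e_be_a^\top)e_b-\operatorname{tr}\Phi(I)$$

is a fixed linear function of the predictions. It equals $d^2$ on the labels, which come from $\Phi(G)=G$.

A head $(A,B)$ contributes

$$\operatorname{tr}A\operatorname{tr}B+\langle A,B\rangle-\operatorname{tr}(AB)=\operatorname{tr}A\operatorname{tr}B+\tfrac12\langle A-A^\top,B-B^\top\rangle$$

to $\Lambda$. This is a positive semidefinite bilinear form. If $\operatorname{rank}A\le h$, then $A$ has at most $h$ nonzero eigenvalues $\lambda_i$. The value of the form at $(A,A)$ is

$$\|A\|_F^2+\sum_{i\ne j}\lambda_i\lambda_j\le\|A\|_F^2+(h-1)\sum_i|\lambda_i|^2\le h\|A\|_F^2,$$

where the last step is Schur's inequality. By Cauchy–Schwarz, every network with heads of dimension $h$ has cost at least $\Lambda/h$.

The teacher gives $p_d^*\le\beta d$, so $p_h^*\le\beta d^2/h$ by Theorem 3.1. Any network with objective at most $2\beta d^2/h$ has residuals $O(\sqrt\beta)$, and hence $\Lambda\ge d^2-O(\sqrt\beta)$. Thus $p_h^*\ge\beta(d^2-O(\sqrt\beta))/h$, and

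$$d/h-O(\sqrt\beta)\le p_h^*/p_d^*\le d/h.\qquad∎$$

### A.4 Proof of Theorem 4.1

The reduction has four steps:

1. Convert the instance into a family of probability densities that depend quadratically on a vector.
2. Amplify the gap, so that either some densities are sparse or all are nearly uniform.
3. Realize the densities as squared singular values of matrices with isometric rows.
4. Encode these matrices in training data.

A *measurement* is a finite family $E=(E_\omega)_{\omega\in\Omega}$ of rational symmetric positive semidefinite matrices with $\mathbb E_\omega E_\omega=I$, where $\omega$ is uniform. A real unit vector $x$ defines the probability density $\mu_x(\omega)=x^\top E_\omega x$. Set

$$\operatorname{bias}(E):=\max_{\|x\|=1}\mathbb E_\omega|\mu_x(\omega)-1|,\qquad\alpha:=1/400.$$

**Lemma A.2.** *For every $\eta>0$ there is $\zeta>0$ such that $\mathrm{BSS}(\zeta)$, and $\mathrm{SSE}(\zeta,\delta)$ for every fixed $\delta\in(0,1/2]$, can be mapped in polynomial time to a measurement with bias at least $\alpha$ in the YES case and at most $\eta$ in the NO case. The number of outcomes is a power of two.*

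*Proof.* For each problem we choose a measurement $E^0$ and set

$$E_\omega=ME_\omega^0M+I-M^2.$$

For BSS we regard $M$ as a real symmetric matrix on $\mathbb R^{2v^2}$. Since $\|M\|_{\rm op}\le1$, the family $E$ is a measurement. Its bias is $\max_{\|x\|=1}b(Mx)$, where

$$b(y):=\mathbb E_\omega\left|y^\top E_\omega^0y-\|y\|^2\right|.$$

Cauchy–Schwarz gives $\mathbb E|(x-y)^\top E^0_\omega(x+y)|\le\|x-y\|\,\|x+y\|$. So $b$ is 4-Lipschitz on the unit ball. A YES witness $x$ satisfies $\|Mx-x\|^2\le2\zeta$, and therefore

$$\operatorname{bias}(E)\ge b(x)-4\sqrt{2\zeta}.\tag{3}$$

*Best separable state.* Identify $y$ with a complex $v\times v$ matrix $Y$. Let $\omega\in\{0,\pm2\}^v$ have 8-wise independent coordinates, taking each of $\pm2$ with probability $1/8$. Define $y^\top E_\omega^0y=\|Y\omega\|^2$. This equals $\omega^\top S\omega$ for $S=\operatorname{Re}(Y^*Y)\succeq0$. Its mean is $\|y\|^2$, and its variance is

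$$2\|S\|_F^2+\sum_iS_{ii}^2.$$

In the NO case, let $y=Mx$ with $\|x\|=1$. For every unit product vector $z$ we have $|\langle z,y\rangle|\le\|Mz\|\le\sqrt\zeta$, because $M^2\preceq M$. Hence $\|Y\|_{\rm op}\le\sqrt\zeta$ and $\|S\|_F^2\le\|Y^*Y\|_F^2\le\zeta$. It follows that $b(y)\le\sqrt{3\zeta}$.

For a unit product vector $x$, the matrix $S$ has trace one and rank at most two. So $\Delta:=\omega^\top S\omega-1$ has $\mathbb E\Delta^2\ge1$. The coordinates of $\omega$ are symmetric, with even moments at most those of $\mathcal N(0,4)$. Thus $\mathbb E\langle u,\omega\rangle^8\le105\cdot4^4$ for unit $u$. Since $\omega^\top S\omega$ is a convex combination of squares $\langle u,\omega\rangle^2$, we get $(\mathbb E\Delta^4)^{1/4}\le14$. By Hölder's inequality,

$$b(x)=\mathbb E|\Delta|\ge\frac{(\mathbb E\Delta^2)^{3/2}}{(\mathbb E\Delta^4)^{1/2}}\ge\frac1{196}.$$

*Small-set expansion.* We may assume $\delta v\ge4$, since smaller instances can be solved directly. Put $k=\lceil1/\delta\rceil$ and $\Omega=[v]^k$, and define

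$$y^\top E^0_\omega y=\frac vk\sum_{l=1}^ky_{\omega_l}^2.$$

The sample $\omega$ misses the support of a YES witness $x$ with probability at least $(1-\delta)^k\ge1/8$. Hence $b(x)\ge1/8$.

Consider the NO case. Fix an integer $K\ge1$ and suppose $4K^2\zeta<1$. We first claim that

$$\mathbf1_T^\top M\mathbf1_T\le4K^2\zeta|T|\qquad\text{whenever }|T|\le2K^2\delta v.$$

Let $u=\lfloor\delta v\rfloor$. The claim is immediate if $|T|\le u$. Otherwise, averaging the NO condition over the $u$-subsets of $T$ gives $u(u-1)|T|^{-2}\,\mathbf1_T^\top M\mathbf1_T\le\zeta u$. The claim follows because $u-1\ge\delta v/2$.

Next we apply the usual Cheeger argument. Let $z\ge0$ be a unit vector supported on such a set $T$, and put $\lambda=z^\top Mz$. Integrating the claim over the level sets of $z^2$ and applying Cauchy–Schwarz gives

$$1-4K^2\zeta\le\tfrac12\sum_{i,j}M_{ij}|z_i^2-z_j^2|\le\sqrt{1-\lambda^2}.$$

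The principal submatrix $M_{TT}$ is entrywise nonnegative, so $\|M_{TT}\|_{\rm op}^2\le8K^2\zeta$.

Now let $z$ be any unit vector supported on a set $S$ with $|S|\le K\delta v$. Form $T$ from $S$ and the $K|S|$ largest coordinates of $|Mz|$, taking all coordinates if there are fewer. The squared norm of $Mz$ on $T$ is at most $8K^2\zeta$. Outside $T$ it is at most $\|Mz\|_1^2/(K|S|)\le1/K$. By symmetry of $M$, every unit $x$ therefore satisfies

$$\|(Mx)_S\|^2\le8K^2\zeta+1/K.$$

Apply this to $y=Mx$ and $S=\{i:y_i^2>1/(K\delta v)\}$. The contribution of the coordinates outside $S$ to $y^\top E^0_\omega y$ has variance at most $1/(kK\delta)\le1/K$. Hence

$$b(y)\le2(8K^2\zeta+1/K)+K^{-1/2}.$$

This is at most $\eta$ if we choose first $K$ and then $\zeta$. Neither choice depends on $\delta$.

For both problems and small enough $\zeta$, (3) gives bias at least $1/200$ in the YES case. Finally, add outcomes with $E_\omega=I$ until the number of outcomes is a power of two. This multiplies the bias by a number in $(1/2,1]$. ∎

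For the rest of the proof, set

$$\xi=\epsilon^3/50,\qquad t=\lceil4/(\alpha^2\xi)\rceil,\qquad\eta=\xi/t,$$

and take $\zeta$ and $E$ from Lemma A.2.

**Lemma A.3.** *In polynomial time we can construct a measurement $E'$ on some $\mathbb R^N$ with $r$ outcomes, where $r$ is a power of two, whose densities satisfy the following.*

- *(a) There are unit vectors $x_1,\dots,x_r$ with $\frac1r\sum_g\mu_{x_g}\equiv1$.*
- *(b) In the YES case, they can be chosen so that each $\mu_{x_g}$ has mass at most $\xi$ outside a set of at most $\xi r$ outcomes.*
- *(c) In the NO case, $\operatorname{bias}(E')\le\xi$.*

*Proof.* Let $\tilde E_\omega=E_{\omega_1}\otimes\dots\otimes E_{\omega_t}$ for $\omega\in\Omega^t$, and let $r=|\Omega|^t$.

In the NO case, fix a unit vector $x$ in the tensor product and put

$$\mu^{(j)}=x^\top(E_{\omega_1}\otimes\dots\otimes E_{\omega_j}\otimes I)x,\qquad\mu^{(0)}=1.$$

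Fix $\omega_1,\dots,\omega_{j-1}$. As a function of the symmetric matrix in position $j$, this expression is linear and nonnegative on the positive semidefinite cone. So $\mu^{(j)}=\operatorname{tr}(PE_{\omega_j})$ for some $P\succeq0$ with $\operatorname{tr}P=\mu^{(j-1)}$. Diagonalizing $P$ gives

$$\mathbb E_{\omega_j}|\mu^{(j)}-\mu^{(j-1)}|\le\eta\,\mu^{(j-1)}.$$

Averaging and summing over $j$ shows that $\operatorname{bias}(\tilde E)\le t\eta=\xi$.

In the YES case, let $x$ attain the bias of $E$, and let $S=\{\mu_x>1\}$. The probability of $S$ under $\mu_x$ exceeds its uniform probability by at least $\alpha/2$. Consider the tuples in which the frequency of $S$ exceeds the midpoint of these two probabilities. By Chebyshev's inequality, they have uniform probability at most $4/(t\alpha^2)\le\xi$. For the same reason, they have probability at least $1-\xi$ under the product density of $x^{\otimes t}$.

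Identify $\Omega^t$ with $\mathbb Z_r$ and set

$$E'_\omega=\bigoplus_{g\in\mathbb Z_r}\tilde E_{\omega+g}.$$

Every density of $E'$ is a convex combination of shifted densities of $\tilde E$, which proves (c). Let $x_g$ be $x^{\otimes t}$ placed in summand $g$, using an arbitrary unit $x$ in the NO case. The densities $\mu_{x_g}$ are all the cyclic shifts of one density. This proves (a) and (b). ∎

**Lemma A.4.** *In polynomial time we can construct a rational linear map $F:\mathbb R^N\to\mathbb R^{D\times D}$, with $D\ge r$, such that every row of $F(x)$ has norm exactly $\|x\|$ and the following hold.*

- *(a) Every row of $\frac1r\sum_gF(x_g)F(x_g)^\top-I$ has norm at most $\xi$.*
- *(b) In the YES case, $F(x_g)=F_g'+F_g''$ with $\operatorname{rank}F'_g\le\xi D$. The rows of $F'_g$ have norm at most $1$, and those of $F''_g$ have norm at most $\sqrt\xi$.*
- *(c) In the NO case, $\|F(x)F(x)^\top-I\|_*\le2\xi D$ for every unit $x$.*

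*Proof.* First write $E'_\omega=R_\omega^\top R_\omega$ with $R_\omega$ rational. This takes polynomial time. Symmetric Gaussian elimination gives a sum of rational rank-one terms with positive rational coefficients. Each coefficient $a/b=ab/b^2$ is a sum of $O(1+\log ab)$ rational squares, by the binary expansion of $ab$. Pad the $R_\omega$ with zero rows to a common size.

Fix a perfect square $k\ge2/\xi^2$. Let $\Sigma$ be a random matrix with $k$ rows and 4-wise independent uniform entries $\pm k^{-1/2}$. For every $C\succeq0$,

$$\mathbb E\operatorname{tr}(\Sigma C\Sigma^\top)=\operatorname{tr}C,\qquad\operatorname{Var}\operatorname{tr}(\Sigma C\Sigma^\top)\le\frac2k\|C\|_F^2\le\xi^2(\operatorname{tr}C)^2.\tag{4}$$

For $l\in[k]$, define the Clifford matrices

$$\gamma_l=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(l-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(k-l)}.$$

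They are symmetric, anticommute, and square to $I$. Hence $\gamma(y):=\sum_ly_l\gamma_l$ satisfies $\gamma(y)^2=\|y\|^2I$. Put

$$B(x)=\bigoplus_{\omega,\Sigma}\gamma(\Sigma R_\omega x).$$

Its size $D$ is a power of two, and is polynomial because $k$ is constant. Listing each $\Sigma$ twice if necessary, we make $D$ a power of four. Let $U$ be the orthogonal Hadamard matrix with rational entries $\pm D^{-1/2}$, and set $F(x)=UB(x)$.

Then $F(x)F(x)^\top=U\operatorname{diag}(\nu_x)U^\top$, where $\nu_x$ equals $\|\Sigma R_\omega x\|^2$ throughout block $(\omega,\Sigma)$. For any vector $\nu$, every diagonal entry of $U\operatorname{diag}(\nu)U^\top$ is the mean of $\nu$. The mean of $\nu_x$ is $\|x\|^2$, which proves the statement about row norms.

For (a), the matrix $C_\omega=\frac1r\sum_gR_\omega x_gx_g^\top R_\omega^\top$ has trace one by Lemma A.3(a). Each row in question has squared norm $\mathbb E_{\omega,\Sigma}(\operatorname{tr}(\Sigma C_\omega\Sigma^\top)-1)^2$. By (4), this is at most $\xi^2$.

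For (b), split $B(x_g)$ according to whether $\omega$ lies in the set from Lemma A.3(b), and multiply both parts by $U$. The first part has rank at most $\xi D$. The squared row norms of the two parts equal the masses of $\mu_{x_g}$ inside and outside that set.

For (c), Lemma A.3(c) and (4) give

$$\frac1D\|F(x)F(x)^\top-I\|_*=\mathbb E|\nu_x-1|\le\mathbb E|\nu_x-\mu_x|+\mathbb E|\mu_x-1|\le2\xi.\qquad∎$$

**The training data.** Let $L$ be the least multiple of the prescribed integer with $L\ge25D/\xi^2$. Set

$$d=LD,\qquad\beta=\xi\lceil\sqrt{dc}\,\rceil.$$

These choices give

$$5D\le\xi\sqrt d,\qquad4/L\le\xi,\qquad\beta\le2\xi\sqrt{dc},\qquad\tau\ge\xi dc.\tag{5}$$

Divide $[d]$ into $L$ consecutive *slots* of size $D$, indexed by $\mathbb Z_L$, and let $\ell(a)$ be the slot of $a$. Let $\Pi$ be the permutation matrix that moves each slot to the next. Let $J=[e_1,\dots,e_c]\in\mathbb R^{d\times c}$.

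Put $\hat F(x)=I_L\otimes F(x)$, and define $T_a\in\mathbb Q^{d\times N}$ by $T_ax=\hat F(x)^\top e_a$. By Lemma A.4, $T_a^\top T_a=I$. The range of $T_a$ lies in slot $\ell(a)$.

Call $(a,b)\in[d]\times[c]$ *admissible* if $\ell(b)-\ell(a)\notin\{-1,0,1,2\}$. There are $n_0=dc(1-4/L)$ admissible pairs. For each of them and each sign, include the following example with $N+1$ tokens:

$$X_{ab}^\pm=\begin{bmatrix}(\Pi e_a)^\top\\(T_a\pm T_b)^\top\end{bmatrix},\qquad Y_{ab}^\pm=\begin{bmatrix}(e_a\pm e_b)^\top J\\0\end{bmatrix}.$$

The dataset is rational and is constructed in polynomial time, without using the vectors $x_g$. The Gram matrix of $X^\pm_{ab}$ is

$$G^\pm_{ab}=\Pi e_ae_a^\top\Pi^\top+(T_a\pm T_b)(T_a\pm T_b)^\top.\tag{6}$$

**Upper bounds.** For a unit vector $x$, consider the head

$$W_1=\Pi\hat F(x),\qquad W_2=\hat F(x)^\top J.$$

Its cost is $\sqrt{dc}$, and its output on $X^\pm_{ab}$ is $X^\pm_{ab}W_1G^\pm_{ab}W_2$.

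The first row of $X^\pm_{ab}W_1$ is $(T_ax)^\top$, which lies in slot $\ell(a)$. By (6), its product with $G^\pm_{ab}$ is $x^\top(T_a\pm T_b)^\top=(e_a\pm e_b)^\top\hat F(x)$. The first output row is therefore

$$(e_a\pm e_b)^\top\hat F(x)\hat F(x)^\top J.$$

The other rows of $X^\pm_{ab}W_1$ lie in slots $\ell(a)-1$ and $\ell(b)-1$. The matrix $G^\pm_{ab}$ is supported on slots $\ell(a)$, $\ell(a)+1$ and $\ell(b)$. By admissibility these two sets of slots are disjoint, so the other output rows are zero.

Average these heads over $x_1,\dots,x_r$, by dividing each $W_2$ by $r$. The cost remains $\sqrt{dc}$. Since $a$ and $b$ lie in different slots, Lemma A.4(a) bounds the squared residual of each example by $2\xi^2$. The total loss is at most $2\xi^2n_0\le2\xi\tau$. Thus, in both cases,

$$p_d^*\le(1+2\xi)\tau\le(1+\epsilon)\tau.$$

In the YES case, split each $W_1$ using Lemma A.4(b). One part has rank at most $\xi d\le h$ and norm at most $\sqrt d$. The other has norm at most $\sqrt{\xi d}$. By Lemma A.1, the latter splits into at most $\lceil d/h\rceil\le2/\epsilon$ pieces of rank at most $h$, with total norm at most

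$$\sqrt{2\xi d/\epsilon}=(\epsilon/5)\sqrt d.$$

The same argument applies to $\hat F(x_g)^\top J$, with $\sqrt c$ in place of $\sqrt d$. We obtain a network with unchanged outputs and at most $9r/\epsilon^2\le d$ heads of dimension $h$. Its objective is at most

$$\left((1+\epsilon/5)^2+2\xi\right)\tau\le(1+\epsilon)\tau.$$

This proves item 2.

**Lower bounds.** For an arbitrary network $f$, define

$$\Lambda(f)=\frac1{2n_0}\sum_{(a,b)\text{ admissible}}\left(f(X_{ab}^+)-f(X_{ab}^-)\right)[1,b].$$

Each summand equals $2$ when the predictions equal the labels. By Cauchy–Schwarz, the total loss is at least $n_0(1-\Lambda(f))^2$.

We next bound $\Lambda$ for a single head. Let $y_a=W_1^\top\Pi e_a$, and let $z_b$ be column $b$ of $W_2$. By (6),

$$n_0\Lambda=\sum_{\text{admissible}}\langle T_a^\top y_a,T_b^\top z_b\rangle+\sum_{\text{admissible}}\langle T_b^\top y_a,T_a^\top z_b\rangle.$$

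Each $T_aT_a^\top$ is a projection within one slot, so $\sum_{a\le d}T_aT_a^\top\preceq DI$. By Cauchy–Schwarz, the second sum has absolute value at most $D\|W_1\|_F\|W_2\|_F$.

Each $a$ and each $b$ belongs to at most $4D$ inadmissible pairs. Extending the first sum to all pairs therefore changes it by at most $4D\|W_1\|_F\|W_2\|_F$. With $u=\sum_{a\le d}T_a^\top y_a$ and $w=\sum_{b\le c}T_b^\top z_b$, we conclude that

$$n_0|\Lambda|\le\|u\|\,\|w\|+5D\|W_1\|_F\|W_2\|_F.\tag{7}$$

For every unit vector $x$,

$$\langle x,u\rangle=\langle\hat F(x),\Pi^\top W_1\rangle,\qquad\langle x,w\rangle=\langle\hat F(x)^\top J,W_2\rangle=\langle\hat F(x),JW_2^\top\rangle.$$

Hence $\|u\|\le\sqrt d\,\|W_1\|_F$ and $\|w\|\le\sqrt c\,\|W_2\|_F$ for every head.

In the NO case, Lemma A.4(c) shows that the $h$ largest squared singular values of $\hat F(x)$ sum to at most $h+2\xi d\le(1+2\xi/\epsilon)h$. If both weight matrices have rank at most $h$, von Neumann's trace inequality then also gives

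$$\|u\|^2\le(1+2\xi/\epsilon)\,h\,\|W_1\|_F^2,\qquad\|w\|^2\le(1+2\xi/\epsilon)\,h\,\|W_2\|_F^2.$$

Let $\kappa'=1$ for unrestricted heads in either case, and let $\kappa'=\kappa$ for heads of dimension $h$ in the NO case. Note that $\kappa'\le1/\epsilon$, and that (5) gives $5D\le(\xi/\epsilon)\sqrt h$. Substituting these bounds into (7) and summing over the heads yields

$$n_0|\Lambda(f)|\le\Gamma\cdot\operatorname{cost}(f),\qquad\Gamma:=(1+3\xi/\epsilon)\frac{\sqrt{dc}}{\kappa'}.$$

Put $\theta=\beta/\Gamma$, so that $\theta\le2\xi/\epsilon$ by (5). The objective is at least

$$n_0\left((1-\Lambda)^2+\theta|\Lambda|\right)\ge n_0\theta\left(1-\frac\theta4\right)\ge\kappa'\tau\,\frac{(1-\xi)\left(1-\frac{\xi}{2\epsilon}\right)}{1+3\xi/\epsilon}\ge\left(1-\frac{5\xi}\epsilon\right)\kappa'\tau.$$

Since $5\xi/\epsilon\le\epsilon$, this proves item 3 and the lower bound in item 1. ∎

### A.5 Proof of Corollary 4.2

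Let $\kappa=H$ in the first task and $\kappa=\sqrt H$ in the second. Apply Theorem 4.1 with a rational $\epsilon'\le1/H$ so small that

$$(\kappa-\epsilon)(1+\epsilon')<(1-\epsilon')\kappa.$$

Use the divisibility of $d$ to make $h=d/H$ an integer and, when $c$ is fixed, to ensure $c\le h$. The approximate value is below $(1-\epsilon')\kappa\tau$ in the YES case, and at least this large in the NO case. The square of this threshold is rational, so the comparison takes polynomial time. This proves the claim under SSEH.

By Theorem 2.1, a formula with $\ell$ clauses yields a training instance of length $\lambda\le\exp(\sqrt\ell\operatorname{polylog}\ell)$. An algorithm running in time $\exp((\log\lambda)^{2-\epsilon})$ would decide the formula in time $2^{o(\ell)}$, contradicting ETH. ∎

### A.6 Proof of Corollary 4.3

Replace each example $(X,Y)$ by

$$\tilde X=\begin{bmatrix}X\\-X\end{bmatrix},\qquad\tilde Y=\begin{bmatrix}Y\\-Y\end{bmatrix},$$

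and double $\beta$. The identity $(z)_+-(-z)_+=z$ gives

$$(\tilde XW_1\tilde X^\top)_+\,\tilde XW_2=\begin{bmatrix}XW_1X^\top XW_2\\-XW_1X^\top XW_2\end{bmatrix}.$$

For all weights, the new ReLU objective is therefore exactly twice the original linear objective. The threshold $\tau$ also doubles, so every conclusion of Theorem 4.1 and Corollary 4.2 carries over. ∎
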